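\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal{G}}

\title{Counting the Misses: A Short Proof of a Corrected\\
Guarantee for Probability-of-Hit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability-of-Hit spends a screening budget on the candidates most likely to
exceed a response threshold. The main theorem of \citet{rubbi2026} asserts
that, up to an information-gain error, at least half of these queries are hits.
We show that the theorem is false as stated, for two independent reasons: the
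library may contain too few hits, or too many non-hits just below the
threshold. We then give a short, self-contained proof of a corrected guarantee,
using one comparison of scores and one determinant identity. It yields the
claimed inequality whenever the number of hits is at least half the budget and
the number of near misses is at most half the budget. Neither fraction can be
improved. When near misses are rare and the information gain is small, it shows
that the algorithm finds all the hits or spends almost its entire budget on
hits.
\end{abstract}

\section{Introduction}

A perturbation screen can afford to test only part of its library, and its
success is measured by the number of tested candidates whose response exceeds a
threshold. For this task \citet{rubbi2026} propose Probability-of-Hit (PoH),
which in each round queries the untested candidates with the largest posterior
probability of exceedance. Their Theorem~4.3 states that $T$ batches of size
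$b$ produce at least $Tb/2$ hits, less an error term. Their argument combines a
martingale inequality, a linear bound on the normal distribution function, a
lemma relating mistakes to uncertainty, and a bound on sums of standard
deviations under batch feedback.

That statement cannot be proved at full strength, because it is false. Its
assumptions allow a library with a single hit, and no candidate may be queried
twice. Adding hits does not repair it, since PoH can keep querying non-hits
that lie just below the threshold.

These are the only two obstructions, and accounting for them makes the analysis
short. As long as a hit is waiting in the library, every candidate that PoH
prefers to it has an upper confidence bound above the threshold. Such a
candidate can be far below the threshold only if its variance is large. A
determinant limits the number of rounds in which this happens.

\paragraph{Contributions.}
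\begin{itemize}
\item We prove a hit discovery guarantee from posterior concentration alone
(Theorem~\ref{thm:main}). The proof needs no martingale, no estimate of the
normal distribution function and no batch summation lemma. It invokes no lemma
from earlier work.
\item We deduce the inequality of \citet{rubbi2026} with one explicit
correction term, which vanishes under two counting conditions
(Corollary~\ref{cor:source}).
\item We refute the uncorrected statement and show that the correction is sharp
to first order (Proposition~\ref{prop:counter}).
\end{itemize}

\section{Related Work}

\paragraph{Threshold-based acquisition.}
Maximizing the probability of exceeding a target goes back to
\citet{kushner1964}, and \citet{cai2021} use it with a fixed threshold under
the name \emph{probability of being good}. \citet{wang2016} show that such a
rule coincides with an upper confidence bound rule whose width is chosen
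adaptively. Our first step rests on this correspondence. It is also a variant
of the lemma ``Mistake implies large uncertainty'' of \citet{rubbi2026}, which
is the one part of their argument that we keep.

\paragraph{Counting uncertain queries.}
The link between posterior variances and information gain is due to
\citet{srinivas2010}. The closest precedent for our argument is
\citet[Theorem~1]{cai2021}, who use this link to count the queries of
sequential GP-UCB that are suboptimal by a fixed amount. Bounds of this type
are known as elliptical potential count lemmas
\citep[see][Lemma~D.9]{flynn2024}. Our second step is such a count.

\paragraph{Batches and selection without repetition.}
We retain one query from each batch, a device used by
\citet[Lemma~3]{vakili2021}. Finer estimates for delayed feedback appear in
\citet{vakili2024} and \citet{takeno2026}; the first has the form of the error
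term of \citet{rubbi2026}. We do not need either. \citet{vanchinathan2015}
bound the regret of an upper confidence rule that never repeats an item. The
techniques we use are thus known. Our contribution is the corrected statement,
its reduction to these two steps, and the counterexamples. We know of no
earlier correction or alternative proof of the PoH guarantee.

\section{Setting}\label{sec:setting}

\subsection{Candidates and Hits}
Let $\G$ be a library, $f:\G\to\mathbb{R}$ an unknown response and $\tau$ a
threshold. The hits form the set $\G^\star:=\{g:f(g)>\tau\}$. For $\eta>0$, we
call $g$ a \emph{near miss} if $\tau-\eta<f(g)\le\tau$, and a \emph{far miss}
if $f(g)\le\tau-\eta$. The number of near misses in the library is
\[
m_\eta:=\bigl|\{g\in\G:\tau-\eta<f(g)\le\tau\}\bigr|.
\]

\subsection{Batch Protocol}
In round $t$ the experimenter chooses a set $B_t$ of $b$ candidates from
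$C_t:=\G\setminus\bigcup_{s<t}B_s$ and observes $y_g=f(g)+\xi_g$ for each
$g\in B_t$, where $\xi_g$ is noise. The data available before round $t$ are
$\mathcal{D}_t$. The budget for $T$ rounds is $N:=Tb\le|\G|$.

\subsection{Predictive Model}
The surrogate is a Gaussian process (GP) with any prior mean, kernel $k$ and
noise parameter $\lambda>0$. We use the usual normalization $k(g,g)\le1$ and
write $L:=\log(1+\lambda^{-1})$. Noisy observations on a finite set $A$ leave
the posterior variance
\begin{equation}\label{eq:var}
v(g\mid A):=k(g,g)-k_A(g)^\top(K_A+\lambda I)^{-1}k_A(g)\in[0,1],
\end{equation}
where $K_A=(k(a,a'))_{a,a'\in A}$ and $k_A(g)=(k(a,g))_{a\in A}$. Given
$\mathcal{D}_t$, the posterior mean is $\mu_t(g)$ and the posterior variance is
$\sigma_t^2(g)=v(g\mid\bigcup_{s<t}B_s)$.

\section{A Guarantee for Finding Many Needles}

\subsection{Probability-of-Hit}
With $\Phi$ the standard normal distribution function, the posterior hit
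probability is
\[
p_t(g):=\Phi\!\left(\frac{\mu_t(g)-\tau}{\sigma_t(g)}\right),
\]
read as $\mathbf{1}\{\mu_t(g)>\tau\}$ if $\sigma_t(g)=0$. PoH takes as $B_t$
any $b$ elements of $C_t$ with the largest values of $p_t$. For an infinite
library we assume that such a batch exists.

\subsection{Analysis}

\paragraph{Probabilistic model.}
The following are the two assumptions of \citet{rubbi2026}. Our guarantee uses
only the first, and $f$ may be fixed or random.

\begin{assumption}[Posterior concentration]\label{ass:conf}
For each $\delta\in(0,1)$ there is a nondecreasing sequence $\beta_t\ge1$ for
which the event
\[
\mathcal{E}:=\bigl\{|f(g)-\mu_t(g)|\le\beta_t\sigma_t(g)
\text{ for all $g\in\G$ and all $t$}\bigr\}
\]
has probability at least $1-\delta$.
\end{assumption}

\begin{assumption}[Margin condition]\label{ass:margin}
For some $\varepsilon>0$, at least one candidate has
$f(g)\ge\tau+\varepsilon$.
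\end{assumption}

The normalizations $\beta_t\ge1$ and $k(g,g)\le1$ are ours and affect only
constants; see the end of Appendix~\ref{app:main}.

\paragraph{Performance metric.}
Let $H_T:=|\G^\star\cap\bigcup_{t\le T}B_t|$ be the number of hits found. Every
algorithm has $H_T\le\min\{|\G^\star|,N\}$.

\paragraph{Information gain.}
Put $\gamma_n:=\sup_{|A|=n}\frac12\log\det(I+\lambda^{-1}K_A)$. Theorem~4.3 of
\citet{rubbi2026} claims that, under Assumptions~\ref{ass:conf}
and~\ref{ass:margin}, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
H_T\ge\frac N2-\sqrt{\tfrac N2\log\tfrac2\delta}-\mathcal{O}(E_T),
\qquad
E_T:=\frac{\beta_N^3}{\varepsilon^2}
\sqrt{\frac{\gamma_N}{L}\left(N+\frac{b^2\gamma_T}{L}\right)}.
\end{equation}
We prove the following instead.

\begin{theorem}[Corrected hit discovery guarantee]\label{thm:main}
Under Assumption~\ref{ass:conf}, with probability at least $1-\delta$, PoH
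satisfies
\begin{equation}\label{eq:main}
H_T\ge\min\left\{|\G^\star|,\;
Tb-m_\eta-\frac{8\beta_T^2\,b\,\gamma_T}{L\eta^2}\right\}
\end{equation}
simultaneously for all $T$ and all $\eta>0$.
\end{theorem}

\begin{corollary}[The claimed inequality]\label{cor:source}
On the same event, for every $\varepsilon>0$,
\[
H_T\ge\frac N2-8E_T-\Delta,
\qquad
\Delta:=\max\left\{0,\;\frac N2-|\G^\star|,\;m_\varepsilon-\frac N2\right\}.
\]
In particular, if $|\G^\star|\ge N/2$ and $m_\varepsilon\le N/2$, then
\eqref{eq:claim} holds, even without its term
$\sqrt{(N/2)\log(2/\delta)}$.
\end{corollary}

\begin{remark}[Asymptotic implications]
Suppose that $m_\eta=o(N)$ for a fixed $\eta$, and that
$\beta_T^2\gamma_T=o(T)$. Then \eqref{eq:main} gives
$H_T\ge\min\{|\G^\star|,N\}-o(N)$. This matches the upper bound for all
algorithms up to $o(N)$, without the factor $1/2$ of \eqref{eq:claim}.
\end{remark}

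\begin{remark}[When near misses are automatically rare]
Let $f$ be drawn from a GP prior with $k(g,g)=1$, and let $N\ge\rho|\G|$ for
some $\rho>0$. The density of each $f(g)$ is less than $1$, so
$\mathbb{E}m_\eta\le\eta N/\rho$. Choose
$\eta=(\beta_T^2\gamma_T/(LT))^{1/3}$, which makes the last term of
\eqref{eq:main} equal to $8\eta N$. By Markov's inequality, with probability at
least $1-2\delta$,
\[
H_T\ge\min\left\{|\G^\star|,\;N-\Bigl(8+\frac1{\rho\delta}\Bigr)\eta N\right\}.
\]
This bound requires no hypothesis on near misses.
\end{remark}

\paragraph{Proof sketch.}
Either all hits are found, or some hit is passed over in every round. In the
second case each queried far miss has standard deviation above
$\eta/(2\beta_T)$. Select one far miss from each round that has any. Each
selection increases the log-determinant by a fixed amount, so there are few
such rounds, and each costs at most $b$ queries. Appendix~\ref{app:main} gives
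the complete proof.

\section{Counterexamples}\label{sec:counter}

\subsection{Instances}
Take $\tau=0$ and $b=\lambda=\varepsilon=1$, with independent standard normal
noise. Ties may be broken by any rule that uses only past data and independent
randomness. The library consists of two groups $U$ and $V$. Each candidate has
a weight $a_g\in(0,1]$, and
\[
f(g)=a_g\theta_U\quad(g\in U),\qquad f(g)=a_g\theta_V\quad(g\in V).
\]
The surrogate puts the prior $\mathcal{N}(0,I_2)$ on
$\theta=(\theta_U,\theta_V)$. It is therefore a centered GP, with
$k(g,g')=a_ga_{g'}$ within a group and $k(g,g')=0$ across groups. Let
$\Theta:=[1,2]\times[-2,-1]$. For $\theta\in\Theta$ the hits are exactly the
elements of $U$.
\begin{itemize}
\item \textbf{Scarce hits.} $U$ has $h\ge1$ elements, $V$ is countably
infinite, and all weights are $1$.
\item \textbf{Near misses.} $U$ is countably infinite with weights $1$. The
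group $V=\{w_1,w_2,\dots\}$ has $m$ elements, $1\le m\le\infty$, with
$a_{w_i}=3^{-i}$.
\end{itemize}

\subsection{Results}

\begin{proposition}\label{prop:counter}
In both instances $\gamma_n\le\log(1+n)$, and Assumption~\ref{ass:conf} holds
with
\[
\beta_t=2+\delta^{-1}+\sqrt{2\log(4t(t+1)/\delta)},
\]
whether $\theta$ is a fixed point of $\Theta$ or is drawn from the prior. For
each $\theta\in\Theta$, every hit has $f(g)\ge\tau+1$, and:
\begin{enumerate}
\item[(i)] In the first instance, $m_1=0$ and $H_T\le h$.
\item[(ii)] In the second, $|\G^\star|=\infty$ and $m_1=m$. With probability at
least $c:=\Phi(-4)/2$, we have $H_T\le\max\{1,T-m\}$ for all $T$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}.

\paragraph{The uncorrected statement is false.}
Fix $\theta\in\Theta$ and $\delta<c$. Take $h=1$ in the first instance, or
$m=\infty$ in the second. Then $E_T=\mathcal{O}(\sqrt T\log^2T)$, so
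\eqref{eq:claim} asserts $H_T\ge T/2-o(T)$. Yet $H_T\le1$ with probability
greater than $\delta$. Neither instance depends on $T$, so allowing the hidden
constant to depend on the instance does not help.

If $\theta$ is drawn from the prior, the same contradiction arises for
$\delta<c\,\mathbb{P}(\theta\in\Theta)$. To make Assumption~\ref{ass:margin}
hold almost surely in that model, add one candidate with prior mean $1$ and
variance $0$. PoH queries it first and then proceeds as before. Finally,
cutting each infinite group down to $T$ elements gives finite libraries with
the same bounds on $\beta_t$, $\gamma_n$ and $H_T$ up to round $T$.

\paragraph{The correction is sharp.}
Take $h=\lfloor\alpha T\rfloor$ with $0<\alpha<1/2$, or
$m=\lceil\alpha T\rceil$ with $1/2<\alpha<1$. For large $T$,
Proposition~\ref{prop:counter} gives $H_T\le T/2-\Delta$ with probability at
least $c$. Here $\Delta$ is of order $T$ and $E_T=o(T)$. Thus $\Delta$ cannot
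be multiplied by a constant less than $1$, and neither condition in
Corollary~\ref{cor:source} can be relaxed by a constant factor.

\paragraph{The gaps in the earlier argument.}
The mistake lemma of \citet{rubbi2026} supposes that a margin hit is still
available and that the selected non-hit has $f(g)\le\tau-\varepsilon$.
Assumption~\ref{ass:margin} ensures neither. If both are granted in every round
and $T\ge2$, our theorem again gives \eqref{eq:claim}. Indeed, then
$H_{T-1}<|\G^\star|$ and no near miss is queried. Appendix~\ref{app:main},
applied to the first $T-1$ rounds, yields
$H_T\ge(T-1)b-8E_T\ge N/2-8E_T$.

Their hit-count concentration lemma also fails, because hit indicators can be
strongly correlated. With $k\equiv1$, zero prior mean and $\tau=0$, the hit
probabilities in the first batch sum to $b/2$. Nevertheless $H_1=0$ with
probability $1/2$, however large $b$ is.

\section{Conclusion}
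On the confidence event, PoH either finds every hit or loses queries only to
near misses and to a limited number of informative rounds. This gives the
intended guarantee under two sharp counting conditions, by an argument that is
deterministic once that event is fixed.

\section{Limitations and Future Work}
We have proved a corrected theorem, not the original statement, which is false.
Our count uses the GP variance formula~\eqref{eq:var}, so it does not cover
neural surrogates that are merely calibrated. Charging $b$ queries to every
round with a far miss suffices for \eqref{eq:claim}, but we do not claim that
the resulting dependence on $b$ is optimal.

\section*{Impact Statement}
This work is theoretical. It identifies the libraries on which an existing
screening method is guaranteed to work, and it does not bear on the
experimental findings of \citet{rubbi2026}.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:source}}
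\label{app:main}

Work on $\mathcal{E}$. Fix $T$ and $\eta$, and put $\beta:=\beta_T$ and
$s:=\eta/(2\beta)$. If every hit has been queried by round $T$, then
$H_T=|\G^\star|$ and \eqref{eq:main} holds. Otherwise, fix a hit $g^\star$ that
is not queried in any of the $T$ rounds.

\subsection{A queried far miss has large variance}
By the definition of $p_t$,
\[
p_t(g)>\Phi(-\beta)\iff\mu_t(g)+\beta\sigma_t(g)>\tau .
\]
For $t\le T$ the right side holds at $g^\star$, since
$\mu_t(g^\star)+\beta\sigma_t(g^\star)\ge f(g^\star)>\tau$. Every $g\in B_t$
has $p_t(g)\ge p_t(g^\star)$, so it holds at $g$ too:
\[
\tau<\mu_t(g)+\beta\sigma_t(g)\le f(g)+2\beta\sigma_t(g).
\]
Hence every far miss $g\in B_t$ satisfies $s<\sigma_t(g)\le1$.

\subsection{Few rounds contain a far miss}
Conditioning on more points can only lower the variance, because $v(g\mid A)$
is the minimum over $x\in\mathbb{R}^A$ of
$k(g,g)-2x^\top k_A(g)+x^\top(K_A+\lambda I)x$. Also, for $g\notin A$ the Schur
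complement formula gives
\begin{equation}\label{eq:schur}
\det(I+\lambda^{-1}K_{A\cup\{g\}})
=\det(I+\lambda^{-1}K_A)\,\bigl(1+\lambda^{-1}v(g\mid A)\bigr).
\end{equation}
In particular, $\gamma_n$ is nondecreasing.

Let $t_1<\dots<t_r\le T$ be the rounds that contain a far miss, and suppose
$r\ge1$. Choose one far miss $g_j\in B_{t_j}$ for each $j$. The points
$g_1,\dots,g_{j-1}$ were all observed before round $t_j$, so
\[
v_j:=v(g_j\mid\{g_1,\dots,g_{j-1}\})\ge\sigma_{t_j}^2(g_j)>s^2 .
\]
Iterating \eqref{eq:schur}, and then using concavity of the logarithm with
$s^2\le1$, we get
\[
2\gamma_T\ge2\gamma_r\ge\sum_{j=1}^r\log(1+\lambda^{-1}v_j)
\ge r\log(1+\lambda^{-1}s^2)\ge rs^2L .
\]
Thus $r\le8\beta^2\gamma_T/(L\eta^2)$, which is also true when $r=0$.

\subsection{Completing the proof}
The $Tb$ queried candidates are distinct. At most $m_\eta$ of them are near
misses, at most $br$ are far misses, and the rest are hits. Therefore
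$H_T\ge Tb-m_\eta-br$, which proves Theorem~\ref{thm:main}. \qed

\medskip
For Corollary~\ref{cor:source}, take $\eta=\varepsilon$. Since
$1\le\beta_T\le\beta_N$ and $\gamma_T\le\gamma_N$,
\[
\frac{\beta_T^2\,b\,\gamma_T}{L\varepsilon^2}
\le\frac{\beta_N^3}{\varepsilon^2}
\sqrt{\frac{\gamma_N}{L}\cdot\frac{b^2\gamma_T}{L}}\le E_T .
\]
So \eqref{eq:main} gives
$H_T\ge\min\{|\G^\star|,N-m_\varepsilon\}-8E_T\ge N/2-\Delta-8E_T$. \qed

\paragraph{Normalizations.}
If only $k(g,g)\le\kappa$ with $\kappa\ge1$, then $s^2\le\kappa$, and concavity
gives $\log(1+\lambda^{-1}s^2)\ge s^2L/\kappa$. The constant $8$ becomes
$8\kappa$. If $0<\beta_1<1$, the theorem is unchanged, and the constant in the
corollary is divided by $\beta_1$.

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\subsection{Information gain and posterior}
The matrix $K_A$ has two diagonal blocks, each of rank at most one and trace at
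most $|A|$. Hence $\det(I+K_A)\le(1+|A|)^2$, and $\gamma_n\le\log(1+n)$.

Fix a group $J\in\{U,V\}$ and a round $t$. Summing over the candidates of $J$
queried before round $t$, put $Q:=1+\sum a_g^2$ and $S:=\sum a_g\xi_g$. The
posterior of $\theta_J$ is normal, with mean $((Q-1)\theta_J+S)/Q$ and variance
$1/Q$. So every $g\in J$ satisfies
\begin{equation}\label{eq:scores}
z_t(g):=\frac{\mu_t(g)}{\sigma_t(g)}=\frac{(Q-1)\theta_J+S}{\sqrt Q},
\qquad
\frac{f(g)-\mu_t(g)}{\sigma_t(g)}=\frac{\theta_J-S}{\sqrt Q}.
\end{equation}
PoH ranks the candidates by $z_t$.

\subsection{Posterior concentration}
Let $u_t:=\sqrt{2\log(4t(t+1)/\delta)}$. A standard normal variable $Z$
satisfies
\[
\sum_{t\ge1}\mathbb{P}(|Z|>u_t)\le\sum_{t\ge1}\frac{\delta}{2t(t+1)}
=\frac\delta2 .
\]
If $\theta$ is drawn from the prior, the second ratio in \eqref{eq:scores} is
standard normal given $\mathcal{D}_t$. A union bound over both groups and all
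rounds gives Assumption~\ref{ass:conf}.

Now fix $\theta\in\Theta$. As $|\theta_J|\le2$ and $Q\ge1$, it suffices to
show, for each group, that $|S|/\sqrt Q\le\delta^{-1}+u_t$ in all rounds with
probability at least $1-\delta/2$.

In a group with unit weights, index the noise variables by order of query and
generate them in advance. After $n<t$ queries, $Q=n+1$ and $S=S_n$ is a sum of
$n$ independent standard normals. By the union bound above,
$|S_n|\le u_n\sqrt n$ for all $n\ge1$ with probability at least $1-\delta/2$.

In the group with weights $3^{-i}$, we always have
$|S|\le W:=\sum_i3^{-i}|\xi_{w_i}|$. Since $\mathbb{E}W\le1/2$, Markov's
inequality gives $\mathbb{P}(W>\delta^{-1})\le\delta/2$.

\subsection{Hit counts}
Fix $\theta\in\Theta$. On $U$ we have $f\ge1$. On $V$ we have $f\le-1$ in the
first instance and $-2/3\le f<0$ in the second. This gives the stated values of
$m_1$ and $|\G^\star|$, and proves (i).

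For (ii), let $\xi^\circ$ be the noise assigned to the first query in $U$. It
is independent of $W$, so the event $\{\xi^\circ\le-4,\ W\le1\}$ has
probability at least $\Phi(-4)/2$. Work on this event. In $V$ we have
$Q-1\le\sum_{i\ge1}9^{-i}=1/8$, so \eqref{eq:scores} gives, in every round,
\[
|z_t(g)|\le\frac28+W\le\frac54\qquad(g\in V).
\]
After exactly one query in $U$, on the other hand,
\[
z_t(g)=\frac{\theta_U+\xi^\circ}{\sqrt2}\le-\sqrt2<-\frac54\qquad(g\in U).
\]
PoH therefore makes no second query in $U$ until all $m$ elements of $V$ have
been queried. Hence $H_T\le\max\{1,T-m\}$. \qed

\end{document}
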